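# Incremental Relaying for the $K$-User Fading Interference Channel without CSIT: A Square-Root Law for a Multi-Antenna Broadcasting Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a Gaussian interference channel with $K$ single-antenna user pairs and an $M$-antenna relay that listens in band and broadcasts one bit stream out of band. Receiver $k$ hears a prefix of the stream, of rate $\kappa_k\cdot\frac12\log P$. The gains fade independently across links and time, with bounded densities and finite variances. They are known to the relay and the receivers, but there is no channel state information at the transmitters (CSIT).

For a shared link, $\kappa_k=\kappa$, it is shown that the sum degrees of freedom (DoF) lie between $D^\star$ and $D^\star+1$, where $D^\star=\min\{K,M,(\kappa+\sqrt{\kappa^2+4K\kappa})/2\}$. At high signal-to-noise ratio, the largest sum-rate gain per relay bit is of order $K$, even when $M=1$. For unequal prefixes, the sum DoF are determined to within a factor of five and an additive constant. They are asymptotic to $\sqrt{\sum_k\kappa_k}$ when the $\kappa_k$ are bounded, their sum grows, and $M\ge\sqrt{\sum_k\kappa_k}$. The converse covers arbitrary codes and rests on a new entropy inequality for independent single-antenna inputs. For constant gains that are i.i.d. across links, a shared link of fixed $\kappa$, and enough relay antennas, the square-root law persists to within a factor of $\sqrt2$.

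## I. Introduction

A relay that overhears several interfering transmitters and then broadcasts to their receivers reaches many users with each bit. It cannot, however, tailor that bit to any one of them. The goal of this paper is to determine what such a bit is worth in a network of $K$ users.

Zhou and Yu [1] studied this question for two users. They model the relay transmission as a degraded broadcast, in which one receiver's relay message refines the other's. In their weak-relay regime, incremental generalized hash-and-forward (GHF) is within a constant gap of capacity, and independent relay links would gain no more than that gap. In their symmetric setting, a relay bit buys roughly one or two bits of sum rate.

This paper keeps that relay model, allows any number of users and relay antennas, and considers transmitters that know only the channel statistics. Without the relay such a network has one DoF, whatever its size. It turns out that neither two-user conclusion extends to it. A relay bit can be worth order $K$ bits, and yet broadcasting can be far worse than independent links.

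### A. Related Work

The interference channel with a shared digital relay link is due to Razaghi et al. [2]. The GHF strategy of [1], [2] extends hash-and-forward [3] and is closely related to noisy network coding [4]. Layered relaying is developed in [5], and [6] gives constant-gap results for a relay that hears one source. The interference-channel results in these works concern two users.

With full CSIT, interference alignment achieves $K/2$ DoF [7]. Davoodi and Jafar [8] proved that the DoF collapse to one when the gains have bounded densities given the transmitters' knowledge. The collision estimate in Appendix B is the one underlying their aligned-images method [8], [9]; it also goes back to Kaufman's work on projections [10].

Two works are closest to the achievability result. Castanheira, Silva and Gameiro [11] obtain order $\sqrt K$ DoF with delayed CSIT, by letting the users interfere and then delivering aligned combinations of their symbols to all receivers. Yao and Jafar [12] study a server that holds $d$-dimensional uniform data and serves users with $m'$ generic equations of side information and $m$ generic demands. In the nontrivial regime with enough users, its optimal broadcast cost is $dm/(m+m')$. The fading scheme below is an incremental version of the same mechanism, with the monomial construction of [7].

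The converse of [12] concerns a fixed data distribution. Here the transmitters are free to choose their codebooks, and with them the receivers' side information. The main task is to show that no choice does substantially better.

The scheme for constant gains uses monomials as in real interference alignment [13], and matches monomials of different matrices as in [14]. Scalar modulo operations at a relay also appear in [15].

### B. Main Contributions

Items 1–4 concern the fading model of Section II-A.

*1) Sum DoF to Within One:* For a shared link, the sum DoF are determined to within one for all $K$, $M$ and $\kappa$ (Theorem 3). For fixed $\kappa>0$ and $M\ge\sqrt{K\kappa}$, they equal $\sqrt{K\kappa}+O(1)$.

*2) Incremental Relaying:* One stream serves all prefix lengths, and it is optimal to within a factor of five and an additive constant. It is asymptotically optimal when the link rates are bounded, their sum grows, and the relay has enough antennas (Theorem 4).

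*3) The Worth of a Relay Bit:* On a shared link, the largest DoF gain per unit of $\kappa$ is of order $K$, already for a single-antenna relay as in [1] (Corollary 1).

*4) A New Entropy Inequality:* The main technical result is Lemma 1. It relates the information lost by removing one user to the information gained by adding one antenna, for arbitrary independent codebooks.

*5) Constant Gains:* For constant i.i.d. gains, a shared link of fixed $\kappa>0$ and $M\ge\sqrt{K\kappa}$, the sum DoF lie between $\sqrt{K\kappa}-O(1)$ and $\sqrt{2K\kappa}+O(1)$ (Theorem 6).

These are DoF results, in which $P\to\infty$ before $K$ grows. They do not address the two-user strong-relay question of [1].

### C. Organization of This Paper

Section II presents the model, the outer and inner bounds, and their consequences. Section III treats constant gains. Section IV concludes the paper. The outer bounds are proved in the Appendix.

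## II. The $K$-User Relay-Interference Channel: Fading Case

### A. Channel Model and Definitions

Let $K\ge2$ and $[K]=\{1,\dots,K\}$. The real-valued outputs at receiver $k$ and relay antenna $i\le M$ are

$$Y_k(t)=\sum_{j}h_{jk}(t)X_j(t)+Z_k(t),\qquad Y_{R,i}(t)=\sum_j g_{ji}(t)X_j(t)+Z_{R,i}(t).$$

The noises are i.i.d. $\mathcal N(0,1)$. The gains are independent across links and i.i.d. over time. Each has a bounded density and a finite second moment, and its law does not depend on $P$. Different links may have different laws. The collection $\mathcal H$ of all gains is known to the relay and the receivers.

The messages $W_k$ are independent and uniform, with rates $R_k$. The codeword $X_k^n$ is a function of $W_k$ alone and has energy at most $nP$. The relay maps $(Y_R^n,\mathcal H)$ to a bit string. Receiver $k$ obtains the first $\lfloor n\mathsf C_k\rfloor$ bits, denoted $V_k$, where

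$$\mathsf C_k=\kappa_k\cdot\tfrac12\log P,\qquad 0\le\kappa_1\le\dots\le\kappa_K .$$

It decodes $W_k$ from $(Y_k^n,V_k,\mathcal H)$. Logarithms are base two. The link is called *shared* if all $\kappa_k$ equal one value $\kappa$.

Consider the tuples $(d_1,\dots,d_K)$ for which there are codes with $R_k(P)/(\frac12\log P)\to d_k$ and $\lim_{P\to\infty}\limsup_{n\to\infty}P_e=0$. Here the error probability $P_e$ is averaged over messages, gains and noise. A tuple in the closure of this set is *achievable*. Write

$$d(J)=\sum_{k\in J}d_k,\qquad D=d([K]),$$

and let $d_{\rm sum}$ be the largest achievable $D$.

### B. Outer Bounds and Achievable Region

**Theorem 1 (Outer Bounds).** *Every achievable tuple satisfies $d_k\le1$, $D\le M+1$, and*

$$\kappa_K\ge\frac{D(D-1)}{K+D},\qquad \kappa_K\ge\frac{2(D-1)}{K+1}.\tag{1}$$

*Further, for every nonempty $\mathcal U\subseteq[K]$, with $\Sigma_{\mathcal U}=\sum_{k\in\mathcal U}\kappa_k$ and $\bar\kappa=\max_{k\in\mathcal U}\kappa_k$,*

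$$d(\mathcal U)\le\sqrt{\Sigma_{\mathcal U}}+1+\bar\kappa+\sqrt{2\bar\kappa\big(\sqrt{\Sigma_{\mathcal U}}+2\big)}.\tag{2}$$

The proof is in Appendix A. It relies on the following lemma, which is proved in Appendix B. Below, $A$ is any subset of the $K+M$ receive antennas, and $J\subseteq[K]$.

**Lemma 1 (User–Antenna Inequality).** *For any codebooks and all large $P$, there is a function $\phi(a,J)$, defined for integers $a\ge0$ and with $\phi(0,J)=0$, such that:*

1. *$\big|I(W_J;Y_A^n\mid W_{J^c},\mathcal H)-\phi(|A|,J)\big|\le c\,n\log\log P$, where $c$ depends only on $K$, $M$ and the laws of the gains;*
2. *$\phi(a,J)$ is constant in $a$ for $a\ge|J|$;*
3. *for $1\le a<|J|$,*

$$\sum_{k\in J}\phi(a,J\setminus\{k\})\ \ge\ a\,\phi(a+1,J)+(|J|-a-1)\,\phi(a,J).\tag{3}$$

**Theorem 2 (Achievable Region).** *A nonnegative tuple with $d_k\le1$ and $D\le M$ is achievable if*

$$\kappa_k\ge\frac{d_k}{1+d_k}\,D\qquad\text{for every }k.\tag{4}$$

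The relay hashes a fraction $\gamma$ of the $D$ dimensions in use. The hash is structured so that receiver $k$ can use it twice. It gives $\gamma d_k$ dimensions of the desired symbols directly, and it cleans a fraction $\gamma$ of the receiver's own observation. Condition (4) comes from $\gamma(d_k+1)\ge d_k$.

*Proof.* Users with $d_k=0$ stay silent. By closure, assume that the others have $d_k=p_k/q$ with integers $1\le p_k\le q$, and that (4) is strict for them. Put

$$p=\sum_kp_k\le Mq,\qquad \gamma_k=\frac{p_k}{p_k+q}.$$

Steps 1–3 ignore the noise.

*Step 1: Encoding.* In a frame of $q$ slots, user $k$ holds $x_k\in\mathbb R^{p_k}$. In slot $t$ it sends $a_{k,t}^Tx_k$, where $a_{k,t}=(1,t,\dots,t^{p_k-1})^T$. Any $p_k$ of these vectors are linearly independent. Let $y_k\in\mathbb R^q$ be the samples of receiver $k$, and let $\eta_k\in\mathbb R^q$ be its direct gains. Let $\omega\in\mathbb R^N$ list all cross gains and relay gains of the frame.

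The relay lists its $Mq$ samples antenna by antenna and keeps the first $p$. These form $y=G(\omega)x$, where $x$ stacks the $x_k$.

The polynomial $\det G$ is nonzero. To see this, give user $k$ a run of $p_k$ consecutive samples, which lie in distinct slots. Set its gains to one on that run and to zero elsewhere. Then $G$ is block diagonal with Vandermonde blocks.

Call an identity

$$v(\omega)^Ty_k+b(\omega)^Ty=c(\omega,\eta_k)^Tx_k\tag{5}$$

a *relation* for user $k$ if $v$ and $b$ have polynomial entries. Put $\tilde x=(\det G)x=\operatorname{adj}(G)\,y$. Reading off $\tilde x_k$ gives $p_k$ relations. Subtracting the interference from $(\det G)y_k$ gives $q$ more. Their right sides are

$$\tilde x_{k,l}\quad(1\le l\le p_k),\qquad \eta_{k,t}\,a_{k,t}^T\tilde x_k\quad(1\le t\le q).\tag{6}$$

*Step 2: Incremental hashing.* Let $\delta$ bound the degrees of all the polynomials $b$ in use. Choose an integer $U$ such that every $\gamma_kU$ is an integer, and group $T=UB^N$ frames into a superframe. Define sets of nonnegative integer exponents

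$$\mathcal A_m=\{\alpha:\ \alpha_1<mB,\ \alpha_i<B\text{ for }i>1\},$$

$$\mathcal A_m^+=\{\alpha:\ \alpha_1<mB+\delta,\ \alpha_i<B+\delta\text{ for }i>1\}.$$

The relay sends the vectors $\sum_{\tau=1}^T\omega(\tau)^\alpha y(\tau)$, $\alpha\in\mathcal A_U^+$, in increasing order of $\alpha_1$. Each $\mathcal A_m^+$ therefore indexes a prefix of the stream.

Receiver $k$ uses the prefix with $m=\gamma_kU$. Its length, in real numbers per slot, is at most

$$\frac{p\,m(B+\delta)^N}{qT}=\frac{p\gamma_k}{q}\Big(1+\frac\delta B\Big)^N.\tag{7}$$

This is less than $\kappa_k$ for large $B$.

For $\alpha\in\mathcal A_m$, each entry of $\omega^\alpha b(\omega)$ is a constant-coefficient combination of monomials with exponents in $\mathcal A_m^+$. From this prefix and its own samples, receiver $k$ can thus compute, for each of its relations,

$$\sum_{\tau=1}^T\omega(\tau)^\alpha\,c(\tau)^Tx_k(\tau),\qquad\alpha\in\mathcal A_m.\tag{8}$$

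Put $S=|\mathcal A_m|=\gamma_kT$. Every $S\times S$ minor of the matrix $[\omega(\tau)^\alpha]$ is a nonzero polynomial, because the terms of its expansion are distinct monomials. Almost surely, none of these minors vanishes.

*Step 3: Decoding.* By (6) and (8), receiver $k$ has $(p_k+q)S=p_kT$ equations in the $p_kT$ unknowns $\tilde x_k(\tau)$. Fix the $\omega(\tau)$. The determinant of this system is a polynomial in the direct gains, so it suffices to find one choice for which it is nonzero.

Note that $qS=p_k(T-S)$. For $\tau\le T-S$, set $\eta_{k,t}(\tau)=1$ for

$$t\equiv(\tau-1)p_k+1,\dots,\tau p_k\pmod q.$$

Set all other direct gains to zero. Each $t$ then selects exactly $S$ frames, and (8) yields $a_{k,t}^T\tilde x_k(\tau)$ for those frames. Each of the first $T-S$ frames obtains $p_k$ independent forms and is decoded. The first family in (6) then determines the last $S$ frames. Hence the system is almost surely invertible.

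*Step 4: Noise and finite rate.* Take the symbols to be integer multiples of $\log P$ in $[-c_0\sqrt P,c_0\sqrt P]$, with $c_0$ small enough for the power constraint. The relay rounds each number to an integer and clips it at $\pm\sqrt P\log P$. This takes $\frac12\log P+O(\log\log P)$ bits per number. Over many superframes, it sends all first numbers, then all second numbers, and so on, which preserves the prefix structure.

The coefficients of the scheme do not depend on $P$. So there is an almost surely finite $\xi$, depending only on the gains and noises of a superframe, with two properties. The relay's numbers are at most $\xi\sqrt P$ in magnitude, and without clipping every symbol is estimated to within $\xi$. The superframe is therefore decoded correctly whenever $\xi<\frac12\log P$. These events are independent across superframes, and their probability tends to one as $P\to\infty$.

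By the Gilbert bound, over any alphabet $\mathcal Q$ there are outer codes of rate at least $(1-2\epsilon)\log|\mathcal Q|-1$ that correct a fraction $\epsilon$ of errors. Using them across superframes gives $(1-2\epsilon)p_k/q$ DoF. Let $\epsilon\to0$. ∎

### C. Sum DoF to Within One for a Shared Link

**Theorem 3 (Shared Link).** *For all $K\ge2$, $M\ge1$ and $\kappa\ge0$,*

$$D^\star\le d_{\rm sum}\le D^\star+1,\qquad D^\star=\min\Big\{K,\ M,\ \frac{\kappa+\sqrt{\kappa^2+4K\kappa}}2\Big\}.$$

*Proof.* The third term in the minimum is the nonnegative root $D_0$ of $x^2/(K+x)=\kappa$. Theorem 2 with $d_k=D^\star/K$ gives the lower bound.

Conversely, for $D\ge1$, (1) gives

$$\frac{(D-1)^2}{K+D-1}\le\frac{D(D-1)}{K+D}\le\kappa ,$$

so $D-1\le D_0$. Theorem 1 also gives $D\le\min\{K,M+1\}$. ∎

### D. Degraded Broadcasting Links

Let $\Sigma=\sum_k\kappa_k$, and let $D_1$ be the largest root of

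$$x^2=\sum_k\min\{\kappa_k,x\}.$$

**Theorem 4 (Unequal Prefixes).** *For all link rates,*

$$\min\{M,D_1\}\le d_{\rm sum}\le\min\{M+1,\ 5D_1+3\}.$$

*Along any sequence of networks with $\Sigma\to\infty$, $\kappa_K=o(\sqrt\Sigma)$ and $M\ge\sqrt\Sigma$,*

$$d_{\rm sum}=(1+o(1))\sqrt{\kappa_1+\dots+\kappa_K}.$$

*Proof.* If $D_1=0$, then every $\kappa_k$ is zero and (1) gives $D\le1$. Suppose $D_1>0$. The tuple

$$d_k=\min\{1,\kappa_k/D_1\}\cdot\min\{1,M/D_1\}$$

has sum $\min\{M,D_1\}$ and satisfies (4). This proves the lower bound.

For the upper bound, let $\mathcal U=\{k:\kappa_k\le D_1\}$. By the definition of $D_1$, at most $D_1$ users lie outside $\mathcal U$, and $\Sigma_{\mathcal U}\le D_1^2$. Using $d_k\le1$ outside $\mathcal U$ and (2) inside it,

$$D\le3D_1+1+\sqrt{2D_1(D_1+2)}\le5D_1+3 .$$

Finally, $D_1=\sqrt\Sigma$ when $\kappa_K\le\sqrt\Sigma$. The last claim then follows from (2) with $\mathcal U=[K]$. ∎

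Table I illustrates the case $M=K$ and $\kappa_k=1$. Its second row is the cut-set bound $D\le1+\kappa_1$, which applies to GHF with joint decoding of all messages. In its last row, the relay decodes every message and forwards it to its receiver.

**Table I.** Sum DoF for $M=K$ and $\kappa_k=1$.

| Relay operation | Sum DoF |
|---|---|
| No relay | $1$ |
| Broadcast, every receiver decodes all messages | at most $2$ |
| Broadcast, optimal | between $\sqrt K$ and $\sqrt K+2$ |
| Independent links | $K$ |

### E. The Worth of a Relay Bit

Theorem 2 requires $D\le M$, so it shows no gain for a single-antenna relay. The same hash does give a gain when the receivers use different relations.

**Theorem 5 (Single-Antenna Relay).** *Let $q$ be an integer with $K/2\le q\le K-1$. For every $M\ge1$, the tuple $d_k=1/q$ is achievable if $\kappa_1\ge1/(2q-K+1)$.*

*Proof.* Put $r=2q-K+1\ge1$. Each user repeats one symbol for $q$ slots, and the relay keeps the $p=q$ samples of one antenna.

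The interference in $(y_k,y)$ is described by a $2q\times(K-1)$ matrix of distinct entries of $\omega$. Over the field of rational functions, its left null space contains $r$ independent vectors $(v_i,b_i)$. Clearing denominators turns them into relations (5).

The relay's $q\times(K-1)$ block of this matrix has full row rank, so $v_1,\dots,v_r$ are themselves independent. The coefficient of $x_k$ in relation $i$ is $c_i=v_i^T\eta_k+b_i^Tg_k$, where $g_k$ holds user $k$'s relay gains. For almost every $\omega$, the vector $(c_1,\dots,c_r)$ thus ranges over all of $\mathbb R^r$ as $\eta_k$ varies.

Apply Step 2 with $\gamma_k=1/r$. Then (8) consists of $rS=T$ equations in $T$ unknowns. Split the frames into $r$ groups of size $S$, and choose the direct gains so that $(c_1,\dots,c_r)$ is the $i$th unit vector on group $i$. The system becomes block diagonal and invertible, so it is invertible almost surely.

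By (7) and Step 4, the tuple is achievable when $\kappa_1>1/r$. Idling for an arbitrarily small fraction of the time covers equality. ∎

For a shared link, define the worth of a relay bit as

$$\nu=\sup_{\kappa>0}\frac{d_{\rm sum}(\kappa)-1}{\kappa}.$$

**Corollary 1.** *For all $M$, $\nu\le(K+1)/2$. If $M\ge2$, then $\nu\ge(K+2)/4$. If $M=1$, then $\nu\ge(3-2\sqrt2)K-O(1)$.*

*Proof.* The upper bound is (1). Theorem 2 achieves $D=2$ with $\kappa=4/(K+2)$. For $M=1$ and $K\ge4$, apply Theorem 5 with $q=\lceil K/\sqrt2\rceil$. ∎

## III. The $K$-User Relay-Interference Channel with Constant Gains

In this section the gains are drawn once, i.i.d. across links, and remain constant. Everything else is as in Section II-A. In particular, the codebooks are fixed before the gains are drawn. Repetition no longer creates new equations, so the hash is built from modulo operations instead.

The following consequence of the theorem of Kleinbock and Margulis [16] is used. Let $1,f_1,\dots,f_s$ be linearly independent real polynomials on $\mathbb R^N$, and let $\theta>1/s$. Then for almost every $b$ there is $c(b)>0$ such that

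$$\max_i\operatorname{dist}(zf_i(b),\mathbb Z)\ge c(b)|z|^{-\theta}\quad\text{for all integers }z\ne0.\tag{9}$$

**Theorem 6 (Constant Gains).** *Consider a shared link and an integer $1\le m\le K$. If $m\le M$ and $m\le\kappa\lfloor K/m\rfloor$, then $d_{\rm sum}\ge m$. For every $M$ and $\kappa$,*

$$d_{\rm sum}\le\frac{K\kappa}m+\frac{K(m+1)}{2(K-m+1)}.\tag{10}$$

*Consequently, for fixed $\kappa>0$ and $M\ge\sqrt{K\kappa}$, as $K\to\infty$,*

$$\sqrt{K\kappa}-O(1)\le d_{\rm sum}\le\sqrt{2K\kappa}+O(1).$$

*Proof. Achievability.* Form $r=\lfloor K/m\rfloor$ disjoint groups of $m$ users. In slot $t\le r$ of each frame, only group $t$ transmits, and it sends $\mathbf x_t\in\mathbb R^m$. Up to noise, $m$ relay antennas observe $\mathbf y(t)=G_t\mathbf x_t$, and receiver $k$ observes $Y_k(t)=\mathbf h_{k,t}^T\mathbf x_t$.

Let $\mathbf e_{k,t}$ be the unit vector selecting user $k$'s symbol if $k$ is in group $t$, and zero otherwise. Define

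$$\mathbf b_k(t)^T=(\mathbf h_{k,t}+\mathbf e_{k,t})^TG_t^{-1}.$$

Up to noise, $\mathbf b_k(t)^T\mathbf y(t)-Y_k(t)$ equals $x_k$ in user $k$'s slot $t_k$ and vanishes in the other slots. Stack the $\mathbf b_k(t)$ into $\mathbf b(t)\in\mathbb R^N$, with $N=Km$. Given $G_t$, this is an invertible affine image of independent gains, so it has a density.

Fix $B\ge3$, and put $S=B^N$ and $Q=\lceil P^{1/(2S-4)}\rceil$. The relay broadcasts

$$v_{i,\alpha}=\operatorname{round}\Big(\sum_{t=1}^r\mathbf b(t)^\alpha y_i(t)\Big)\bmod Q,\qquad i\le m,\quad\alpha\in\{0,\dots,B\}^N.$$

Let $\mathbf 1_{ki}$ be the exponent of the $i$th entry of $\mathbf b_k$. For each $\alpha\in\{0,\dots,B-1\}^N$, an active user's receiver computes

$$\sum_{i=1}^m v_{i,\alpha+\mathbf 1_{ki}}-\sum_{t=1}^r\mathbf b(t)^\alpha Y_k(t)\equiv\mathbf b(t_k)^\alpha x_k+\zeta_\alpha\pmod Q.\tag{11}$$

The error $\zeta_\alpha$ is bounded by a function of the gains and noises that does not depend on $P$ or on the symbols.

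Use the symbols $x_k=Qz$, with integers $|z|\le\sqrt P/Q$. Apply (9) to the $S-1$ nonconstant monomials, with $1/(S-1)<\theta<1/(S-2)$. For almost every channel, two distinct symbols give noiseless values in (11) whose distance modulo $Q$, for some $\alpha$, is at least

$$Q\,c(\mathbf b(t_k))\,(2\sqrt P)^{-\theta}\longrightarrow\infty .$$

So for almost every channel, the probability that the noise is large enough to cause an error tends to zero. The outer code of Step 4 then gives vanishing error, outside a set of channels whose probability tends to zero with growing $P$.

The sum DoF approach $m(1-\frac1{S-2})$, and the relay link needs $\frac mr\cdot\frac{(B+1)^N}{B^N-2}$ DoF. Let $B\to\infty$, and idle for an arbitrarily small fraction of the time if $\kappa=m/r$.

*Converse.* Inequality (12) of Appendix A uses no property of the fading. Apply it to $m$ users in uniformly random order.

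The gains are i.i.d., so $I(W_k;Y_A^n\mid W_{J^c},\mathcal H)$ depends on a set $A$ of receivers only through its size $a$. Independence of the messages gives

$$\sum_{k\in J}I(W_k;Y_A^n\mid W_{J^c},\mathcal H)\le I(W_J;Y_A^n\mid W_{J^c},\mathcal H)\le\tfrac{an}2\log P+O(n).$$

At step $a$, the user is uniform in a set $J$ of size $K-a+1$. Hence

$$\kappa\ge\sum_{a=1}^m\Big(\frac DK-\frac a{K-a+1}\Big)\ge\frac{mD}K-\frac{m(m+1)}{2(K-m+1)},$$

which is (10). For the last claim, take $m=\lfloor\sqrt{K\kappa}-\kappa/2\rfloor$ in the lower bound and $m=\lceil\sqrt{2K\kappa}\,\rceil$ in (10). ∎

## IV. Conclusion

For the fading interference channel without CSIT, this paper determines the sum DoF with a shared relay link to within one. With enough relay antennas and bounded link rates, the sum DoF grow as the square root of the total rate heard by the receivers, and one incremental stream attains this growth. A relay bit can be worth order $K$ bits, although independent links can still be far better than a broadcast.

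Several questions remain open: the exact sum DoF, the full DoF region, and the sharp constant for constant gains. The schemes also need global channel knowledge at the relay and receivers, and very high SNR. How much of the gain survives at moderate SNR is not known.

## Appendix

### A. Proof of Theorem 1

The bounds define a closed set, so it suffices to consider a sequence of codes with $n,P\to\infty$ and $P_e\to0$. Normalize all entropies by $\frac n2\log P$. By Lemma 1, along a subsequence every $H(W_J\mid Y_A^n,W_{J^c},\mathcal H)$ converges to a limit $u(|A|,J)$. This limit is $d(J)$ minus the normalized limit of $\phi(|A|,J)$, which also defines $u(a,J)$ for all $a\ge0$. Put

$$s(a,J)=u(a,J)-u(a+1,J),\qquad e_k(a,J)=u(a,J)-u(a,J\setminus\{k\})\quad(k\in J).$$

These quantities have five properties.

**(P1)** *$u(0,J)=d(J)$, and $u(a,J)=0$ for $a\ge|J|$.* All $K+M$ antennas together can decode, so this follows from Fano's inequality and part 2 of Lemma 1.

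**(P2)** *$0\le s(a,J)\le1$, and $s(a,J)$ is nondecreasing in $J$.* For $a<K$, it is the limit of $h(Y_i^n\mid Y_A^n,W_{J^c},\mathcal H)-h(Z_i^n)$ with $i\notin A$. For $a\ge K$, it is zero.

**(P3)** *$e_k(a,J)$ is nonnegative, nondecreasing in $J$, and nonincreasing in $a$.* It is the limit of $H(W_k\mid Y_A^n,W_{J^c},\mathcal H)$.

**(P4)** *For $a\ge1$,*

$$\sum_{k\in J}e_k(a,J)\ge u(a,J)+a\,s(a,J).$$

For $a<|J|$ this is a rearrangement of (3). Otherwise both sides vanish.

**(P5)** *For distinct users $k_1,\dots,k_L$,*

$$\max_a\kappa_{k_a}\ge\sum_{a=1}^Le_{k_a}\big(a,[K]\setminus\{k_1,\dots,k_{a-1}\}\big).$$

This is the acyclic-set argument of index coding [17]. Let $V$ be the longest of the messages $V_{k_a}$; it determines the others. Expand $I(V;Y^n_{k_1},W_{k_1},Y^n_{k_2},W_{k_2},\dots\mid\mathcal H)$ by the chain rule, and keep only the message terms. Fano's inequality gives

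$$H(V)\ge\sum_{a=1}^LH\big(W_{k_a}\mid Y^n_{k_1},\dots,Y^n_{k_a},W_{k_1},\dots,W_{k_{a-1}},\mathcal H\big)-o(n\log P),\tag{12}$$

which yields (P5).

*(i) Individual and antenna bounds.* By (P1) and (P2), $d_k=s(0,\{k\})\le1$.

Receiver $k$ and the relay have $M+1$ antennas together and can decode $W_k$. So $e_k(M+1,[K])=0$ for every $k$. By (P4), $u(M+1,[K])=0$. Therefore $D=\sum_{a=0}^Ms(a,[K])\le M+1$.

*(ii) Proof of (1).* Assume $D\ge1$, since otherwise there is nothing to prove. Order the users uniformly at random as $k_1,\dots,k_K$, and let $J_a=[K]\setminus\{k_1,\dots,k_a\}$. Define

$$x_a=\mathbb E\,u(a,J_{a-1}),\qquad \bar e_a=\mathbb E\,e_{k_a}(a,J_{a-1}),\qquad s_a=\mathbb E\,s(a,J_a).$$

Then $x_1\ge D-1$, $x_K=0$, and $x_{a+1}=x_a-\bar e_a-s_a$. With $\sigma=\sum_{a=1}^{K-1}s_a$, (P5) gives

$$\kappa_K\ge\sum_{a=1}^{K-1}\bar e_a=x_1-\sigma.\tag{13}$$

Given $J_{a-1}$, the user $k_a$ is uniform in that set. So (P4) and (P2) imply

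$$(K-a+1)\bar e_a\ge x_a+a\,s_a.$$

Substituting $\bar e_a=x_a-x_{a+1}-s_a$ gives, for $1\le a\le K-1$,

$$\frac{x_a}{K-a+1}-\frac{x_{a+1}}{K-a}\ge\frac{(K+1)s_a}{(K-a)(K-a+1)}.$$

Summing over $a$,

$$\frac{x_1}K\ge(K+1)\sum_{a=1}^{K-1}s_a\int_{a-1}^a\frac{dz}{(K-z)^2}.\tag{14}$$

The integrand increases and $0\le s_a\le1$. Hence the sum in (14) is at least

$$\int_0^\sigma\frac{dz}{(K-z)^2}=\frac{\sigma}{K(K-\sigma)}.$$

It follows that $\sigma\le Kx_1/(K+1+x_1)$. By (13),

$$\kappa_K\ge\frac{x_1(x_1+1)}{K+1+x_1}\ge\frac{D(D-1)}{K+D}.$$

Each integral in (14) is also at least $1/(K(K-1))$. This gives $\sigma\le x_1(K-1)/(K+1)$, and then (13) gives the second bound in (1).

*(iii) Proof of (2).* Fix an integer $m\ge1$ and put $L=2m$. For any $J$ and $a$, we have $u(a,J)=\sum_{b\ge a}s(b,J)$. Thus (P4) and (P2) give

$$\sum_{a=1}^L\sum_{k\in J}e_k(a,J)\ge\sum_{b\ge0}\min\{2b,L\}\,s(b,J)\ge2m\,d(J)-m(m+1).\tag{15}$$

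Place each user of $\mathcal U$ in a set $\mathcal S$ independently with probability $\epsilon\in(0,1)$. Let $J=\mathcal U\setminus\mathcal S$. List $\mathcal S$ as $k_1,\dots,k_{|\mathcal S|}$ in nonincreasing order of link rate.

For each $i$ with $2-L\le i\le|\mathcal S|$, apply (P5) to the window $k_i,\dots,k_{i+L-1}$, omitting indices that are out of range. The largest link rate in the window is $\kappa_{k_i}$ if $i\ge1$, and at most $\bar\kappa$ otherwise.

User $k_j$ occurs in window $i=j-a+1$ for each $a=1,\dots,L$, at a position no later than $a$. By (P3), its term there is at least $e_{k_j}(a,J\cup\{k_j\})$. Adding over the windows,

$$\sum_{k\in\mathcal S}\kappa_k+L\bar\kappa\ge\sum_{a=1}^L\sum_{k\in\mathcal S}e_k(a,J\cup\{k\}).$$

For each $k$, condition on the membership of the other users. This shows that

$$\mathbb E\sum_{k\in\mathcal S}e_k(a,J\cup\{k\})=\frac\epsilon{1-\epsilon}\,\mathbb E\sum_{k\in J}e_k(a,J).$$

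Taking expectations and using (15), with $\mathbb E\,d(J)=(1-\epsilon)d(\mathcal U)$, we obtain

$$d(\mathcal U)\le\frac{\Sigma_{\mathcal U}}{2m}+\frac{\bar\kappa}\epsilon+\frac{m+1}{2(1-\epsilon)}.$$

The infimum of the last two terms over $\epsilon$ is $\big(\sqrt{\bar\kappa}+\sqrt{(m+1)/2}\big)^2$. Choosing $m=\lfloor\sqrt{\Sigma_{\mathcal U}}\rfloor+1$ gives (2). ∎

### B. Useful Inequalities and Proof of Lemma 1

The proof has two parts. The first reduces each mutual information to a minimization over quantization levels. The second compares the minimizers.

For $x\in\mathbb R^n$ and $\ell\in\mathbb Z_{\ge0}^n$, write

$$[x]_\ell=\big(\lfloor x_t/2^{\ell_t}\rfloor\big)_{t=1}^n,\qquad|\ell|=\sum_t\ell_t .$$

Given a discrete random variable $\Lambda$, a value $\lambda$ and an integer $a\ge1$, put

$$r_k(\ell)=H\big([X_k^n]_\ell\mid\Lambda=\lambda\big),\qquad \Phi_\lambda(a,J)=\min_\ell\Big\{a|\ell|+\sum_{k\in J}r_k(\ell)\Big\}.\tag{16}$$

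The minimum exists because $a|\ell|$ grows without bound. It is a multilevel analogue of the matroid-union rank formula [18]: low signal levels saturate all $a$ antennas, while the levels above them are resolved.

**Lemma 2.** *There is a function $\Lambda$ of the messages such that, for all nonempty $A$ and all $J$,*

$$I(W_J;Y_A^n\mid W_{J^c},\mathcal H)=\mathbb E\,\Phi_\Lambda(|A|,J)+O(n\log\log P).$$

*The implied constant does not depend on $n$ or on the codebooks.*

*Proof.* Both sides vanish for $J=\emptyset$, so let $J$ be nonempty and put $a=|A|$. Remove the contribution of $J^c$ from $Y_A^n$, and call the result $\tilde Y$. The mutual information equals $h(\tilde Y\mid\mathcal H)-h(Z_A^n)$, and $h(Z_A^n)=O(n)$.

*Lower bound.* Let $X'$ be an independent copy of the codewords $X$, and put $\Delta(t)=X_J(t)-X'_J(t)$. Let $\varphi$ be the standard normal density, and let $\mathbf h_i(t)$ hold the gains from $J$ to antenna $i$. The conditional density of $\tilde Y$ given $\mathcal H$, evaluated at the realized output, is

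$$\mathsf p=\mathbb E_{X'}\prod_{i\in A}\prod_{t=1}^n\varphi\big(\mathbf h_i(t)^T\Delta(t)+Z_i(t)\big).$$

By Jensen's inequality,

$$h(\tilde Y\mid\mathcal H)\ge-\mathbb E\log\mathbb E[\mathsf p\mid X].$$

Given $X$ and $X'$, the factors in $\mathsf p$ are independent. If $f_{\max}$ bounds the densities of the gains, then $\mathbf h_i(t)^T\Delta(t)+Z_i(t)$ has density at most $f_{\max}/\|\Delta(t)\|_\infty$. So each factor has mean at most $\min\{1,f_{\max}/\|\Delta(t)\|_\infty\}$.

Let $\ell_t$ be the least nonnegative integer with $\|\Delta(t)\|_\infty\le2^{\ell_t}$. The mean is then at most $c_12^{-\ell_t}$, where $c_1=\max\{1,2f_{\max}\}$.

We have $4^{\ell_t}\le4(1+\|\Delta(t)\|_2^2)$ and $\sum_t\|\Delta(t)\|_2^2\le4KnP$. By concavity of the logarithm, $\ell$ lies in

$$\mathcal L=\{\ell:|\ell|\le n\beta\},\qquad\beta=1+\tfrac12\log(1+4KP).$$

This set is small:

$$|\mathcal L|=\binom{n+\lfloor n\beta\rfloor}n\le\big(e(1+\beta)\big)^n,\qquad\text{so}\quad\log|\mathcal L|=O(n\log\log P).$$

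Let $\mu_{k,\ell}$ be the law of $[X_k'^n]_\ell$ plus an independent vector uniform on $\{-1,0,1\}^n$. If $|X_k(t)-X_k'(t)|\le2^{\ell_t}$ for all $t$, the two quantized vectors differ by at most one in each coordinate. Given $X$, this event thus has probability at most $3^n\mu_{k,\ell}([X_k^n]_\ell)$. The users are independent, so

$$\mathbb E[\mathsf p\mid X]\le c_1^{an}3^{Kn}\sum_{\ell\in\mathcal L}2^{-a|\ell|}\prod_{k\in J}\mu_{k,\ell}([X_k^n]_\ell).$$

Bounding the sum by $|\mathcal L|$ times its largest term,

$$h(\tilde Y\mid\mathcal H)\ge\mathbb E\min_{\ell\in\mathcal L}\Big\{a|\ell|-\sum_{k\in J}\log\mu_{k,\ell}([X_k^n]_\ell)\Big\}-O(n\log\log P).\tag{17}$$

Let $\Lambda$ list one minimizer of (17) for each pair $(a,J)$ with $1\le a\le K+M$. It is a function of the messages, and

$$H(\Lambda)\le(K+M)2^K\log|\mathcal L|=O(n\log\log P).$$

Given $\Lambda=\lambda$, the minimizer $\ell$ is fixed. Nonnegativity of relative entropy gives

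$$\mathbb E\big[-\log\mu_{k,\ell}([X_k^n]_\ell)\mid\Lambda=\lambda\big]\ge r_k(\ell).$$

Hence the expectation in (17) is at least $\mathbb E\,\Phi_\Lambda(a,J)$.

*Upper bound.* Now let $\ell=\ell(\Lambda)$ attain the minimum in (16). Let $\Gamma$ consist of $\Lambda$ and the vectors $[X_k^n]_\ell$, $k\in J$. Then

$$h(\tilde Y\mid\mathcal H)\le H(\Gamma)+h(\tilde Y\mid\Gamma,\mathcal H),\qquad H(\Gamma)\le H(\Lambda)+\mathbb E\sum_{k\in J}r_k(\ell).$$

Given $\Gamma$, every input of $J$ in slot $t$ is known to within $2^{\ell_t}$. Subtract the known parts from $\tilde Y$. The gains are independent of the messages, so given $\Lambda$, each remaining output in slot $t$ has second moment $O(4^{\ell_t})$. The Gaussian entropy bound gives

$$h(\tilde Y\mid\Gamma,\mathcal H)\le a\,\mathbb E|\ell|+O(n).$$

Adding these estimates completes the proof. ∎

Fix $\lambda$ and drop it from the notation. With $\wedge$ and $\vee$ denoting coordinatewise minimum and maximum, the functions in (16) satisfy

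$$r_k(\ell)+r_k(\ell')\ge r_k(\ell\wedge\ell')+r_k(\ell\vee\ell'),\tag{18}$$

$$0\le r_k(\ell)-r_k(\ell')\le|\ell'|-|\ell|\qquad\text{for }\ell\le\ell'.\tag{19}$$

For (18), note that $[x]_{\ell\wedge\ell'}$ is equivalent to the pair $([x]_\ell,[x]_{\ell'})$, while $[x]_{\ell\vee\ell'}$ is a function of either member. For (19), note that raising one level by one discards one binary digit. This is where the single antenna at each transmitter is used.

**Lemma 3.** *If $a\ge|J|$, then $\Phi(a,J)=\sum_{k\in J}r_k(0)$. If $1\le a<j=|J|$, then*

$$\sum_{k\in J}\Phi(a,J\setminus\{k\})\ge a\,\Phi(a+1,J)+(j-a-1)\,\Phi(a,J).$$

*Proof.* For $a\ge|J|$, (19) shows that $\ell=0$ is a minimizer.

Now let $a<j$, and let $\ell^k$ attain $\Phi(a,J\setminus\{k\})$. Sort these $j$ vectors separately in each coordinate, obtaining $\ell^{(1)}\le\dots\le\ell^{(j)}$. For each $i\in J$, sort the $j-1$ vectors $\{\ell^k:k\ne i\}$ in the same way, obtaining $m_i^{(1)}\le\dots\le m_i^{(j-1)}$.

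Such a sort can be carried out by repeatedly replacing two vectors by their minimum and maximum, as in bubble sort. Hence (18) gives

$$\sum_{k\ne i}r_i(\ell^k)\ge\sum_{s=1}^{j-1}r_i\big(m_i^{(s)}\big).\tag{20}$$

In a given coordinate, rank the users by their entries, breaking ties arbitrarily. In that coordinate, $m_i^{(s)}$ equals $\ell^{(s+1)}$ for the $s$ users of lowest rank, and equals $\ell^{(s)}$ for the others. Therefore

$$\ell^{(s)}\le m_i^{(s)}\le\ell^{(s+1)},\qquad\sum_{i\in J}\big(|m_i^{(s)}|-|\ell^{(s)}|\big)=s\big(|\ell^{(s+1)}|-|\ell^{(s)}|\big).$$

Write $r_J=\sum_{i\in J}r_i$. Use the upper bound of (19) for $s\le a$ and its lower bound for $s>a$:

$$\sum_{i\in J}r_i\big(m_i^{(s)}\big)\ge\begin{cases}r_J(\ell^{(s)})-s\big(|\ell^{(s+1)}|-|\ell^{(s)}|\big),&s\le a,\\[2pt] r_J(\ell^{(s+1)}),&a<s\le j-1.\end{cases}\tag{21}$$

Sorting preserves total size, so $\sum_k|\ell^k|=\sum_s|\ell^{(s)}|$. Also,

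$$\sum_{s=1}^as\big(|\ell^{(s+1)}|-|\ell^{(s)}|\big)=a|\ell^{(a+1)}|-\sum_{s=1}^a|\ell^{(s)}|.$$

Combining these two identities with (20) and (21),

$$\begin{aligned}\sum_{k\in J}\Phi(a,J\setminus\{k\})&=a\sum_{k\in J}|\ell^k|+\sum_{i\in J}\sum_{k\ne i}r_i(\ell^k)\\&\ge\sum_{s=1}^a\Big[(a+1)|\ell^{(s)}|+r_J(\ell^{(s)})\Big]+\sum_{s=a+2}^j\Big[a|\ell^{(s)}|+r_J(\ell^{(s)})\Big].\end{aligned}$$

Each of the first $a$ brackets is at least $\Phi(a+1,J)$. Each of the remaining $j-a-1$ brackets is at least $\Phi(a,J)$. ∎

Lemma 1 now follows from Lemmas 2 and 3, with $\phi(a,J)=\mathbb E\,\Phi_\Lambda(a,J)$ for $a\ge1$ and $\phi(0,J)=0$. ∎

## References

[1] L. Zhou and W. Yu, "Incremental relaying for the Gaussian interference channel with a degraded broadcasting relay," *IEEE Trans. Inf. Theory*, 2013; arXiv:1109.5420.

[2] P. Razaghi, S.-N. Hong, L. Zhou, W. Yu, and G. Caire, "Two birds and one stone: Gaussian interference channel with a shared out-of-band relay of limited rate," *IEEE Trans. Inf. Theory*, 2013.

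[3] Y.-H. Kim, "Capacity of a class of deterministic relay channels," *IEEE Trans. Inf. Theory*, 2008.

[4] S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, 2011.

[5] H. T. Do, T. J. Oechtering, and M. Skoglund, "Layered coding for the interference channel with a relay," *IEEE Trans. Inf. Theory*, 2014.

[6] G. Bassi, P. Piantanida, and S. Yang, "Capacity bounds for a class of interference relay channels," arXiv:1403.3036.

[7] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[8] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT," arXiv:1403.1541.

[9] A. G. Davoodi and S. A. Jafar, "Sum-set inequalities from aligned image sets: Instruments for robust GDoF bounds," arXiv:1703.01168.

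[10] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, 1968.

[11] D. Castanheira, A. Silva, and A. Gameiro, "Retrospective interference alignment: Degrees of freedom scaling with distributed transmitters," *IEEE Trans. Inf. Theory*, 2017.

[12] Y. Yao and S. A. Jafar, "On the generic capacity of $K$-user symmetric linear computation broadcast," arXiv:2209.07602.

[13] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[14] I. Shomorony and A. S. Avestimehr, "Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake," *IEEE Trans. Inf. Theory*, 2014.

[15] Y. Guo, S. C. Draper, and W. Yu, "Modulo quantization coding for primitive relay and diamond channels with correlated noises," arXiv:2606.22313.

[16] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, 1998.

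[17] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

[18] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.
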